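# Sharp Stability Exponents of the Multistep Hybrid Extragradient Method for Inconsistent Systems of Two Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

The multistep hybrid extragradient method of Kong, Ceng, Ansari, and Pang computes a common solution of two variational inequalities posed on one constraint set $K$. We determine how far its iterates can stray when each inequality is solvable but the two solution sets lie at a distance $\varepsilon>0$. The asymptotic oscillation is $O(\sqrt\varepsilon)$, and planar examples attain the leading constant of our bound. Suppose further that $K$ is a fixed closed convex cone, the weights have a fixed positive lower bound, and the operators are bounded at the solutions. Then the best power of $\varepsilon$ is characterized by an inequality for the projection onto $K$. In finite dimensions, a linear bound holds exactly for polyhedral cones, and no other semialgebraic cone allows an exponent above $2/3$. The positive semidefinite cones of order at least two have exponent exactly $2/3$, with a constant independent of the order. Every number in $[1/2,1]$ is the exponent of some cone. Finally, for each small $\varepsilon$ we construct a system in $\mathbb R^3$ on which every constant weight gives an error at most $\varepsilon$, whereas switching between two weights gives an error of order $\sqrt\varepsilon$.

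## 1. Introduction and Formulations

In what follows, $\mathcal H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $P_K$ is the metric projection onto a nonempty closed convex set $K$. We write $\mathrm{VI}(A,K)$ for the set of all $x^*\in K$ such that $\langle Ax^*,x-x^*\rangle\ge0$ for every $x\in K$. The oscillation of a sequence is

$$\operatorname{osc}(x_n):=\limsup_{j,n\to\infty}\|x_j-x_n\|. \tag{1}$$

For a bounded sequence in a finite-dimensional space, this is the diameter of the set of cluster points.

Our data are those of Kong et al. [1]. On a nonempty closed convex set $C\subset\mathcal H$ we are given:

- a $\kappa$-Lipschitzian, $\eta$-strongly monotone mapping $F:C\to\mathcal H$, with $0<\eta\le\kappa$;
- a monotone, $L$-Lipschitzian mapping $A:C\to\mathcal H$;
- a $\rho$-contraction $V:C\to\mathcal H$, with $0\le\rho<1$, and a nonexpansive mapping $S:C\to C$;
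- a $\zeta$-strict pseudocontraction $T:C\to C$, meaning that $0\le\zeta<1$ and $\|Tx-Ty\|^2\le\|x-y\|^2+\zeta\|(I-T)x-(I-T)y\|^2$ on $C$.

The closed convex set $K:=\operatorname{Fix}(T)\cap\mathrm{VI}(A,C)$ is assumed to be nonempty. Fix $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$, and put

$$G=\mu F-\gamma V,\qquad B=\mu F-\gamma S,\qquad m=\mu\eta-\gamma\rho,\qquad \ell=\mu\kappa+\gamma. \tag{2}$$

Both $G$ and $B$ are $\ell$-Lipschitzian. Since $\tau\le\mu\eta$, the mapping $B$ is monotone and $G$ is $m$-strongly monotone with $m>0$. We denote by $u$ the unique point of $\mathrm{VI}(G,K)$ and put $\Xi=\mathrm{VI}(B,K)$.

The system of hierarchical variational inequalities in [1, Problem III] and the method proposed for it are as follows.

**Problem I.** Find a point of $\mathrm{VI}(G,K)\cap\mathrm{VI}(B,K)$.

**Algorithm I.** With $A_n=\alpha_nI+A$ and any $x_0\in C$, compute

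$$\begin{aligned}
y_n&=P_C(x_n-\nu_nA_nx_n),\qquad t_n=P_C(x_n-\nu_nA_ny_n),\\
z_n&=\beta_nx_n+\gamma_nt_n+\sigma_nTt_n,\\
x_{n+1}&=P_C\big[\lambda_n\gamma(\delta_nVx_n+(1-\delta_n)Sx_n)+(I-\lambda_n\mu F)z_n\big].
\end{aligned} \tag{3}$$

We call $\{x_n\}$ a *run*, with *weights* $\delta_n$, if the parameters satisfy these conditions:

- (C1) $\alpha_n\ge0$ and $\sum\alpha_n<\infty$;
- (C2) $\{\nu_n\}$ lies in a compact subset of $(0,1/L)$;
- (C3) $\gamma_n\ge0$, $\beta_n+\gamma_n+\sigma_n=1$, and $(\gamma_n+\sigma_n)\zeta\le\gamma_n$;
- (C4) $\{\beta_n\}$, $\{\sigma_n\}$, and $\{\delta_n\}$ lie in a compact subset of $(0,1)$;
- (C5) $\lambda_n\in(0,1)$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$.

Theorem 17 of [1] gives $x_n\to u$ when Problem I is solvable, $A$ is inverse strongly monotone, $\{Sx_n\}$ is bounded, and $x_{n+1}-x_n\to0$. An unusual feature of that theorem is that the weights need not converge. Its price is the exact coincidence $u\in\Xi$, which an arbitrarily small change of the data can destroy. We ask how much of the conclusion survives without this coincidence.

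**Problem II.** Given $v\in\Xi$ with $\|u-v\|=\varepsilon$, find the best bounds in terms of $\varepsilon$ for $\limsup\|x_n-u\|$ and $\operatorname{osc}(x_n)$.

The answer depends on the shape of $K$, so we introduce the following notion.

**Definition 1.** Let $1/2\le\theta\le1$. A nonempty closed convex set $K\subset\mathcal H$ is *$\theta$-stable* if, for all admissible $\kappa,\eta,\mu,\gamma,\rho$ and all $\underline\delta\in(0,1)$, there is a constant $c$ such that

$$\limsup_{n\to\infty}\|x_n-u\|\le c\big(\varepsilon+M^{1-\theta}\varepsilon^\theta\big),\qquad \varepsilon=\|u-v\|,\quad M=\|Gu\|+\|Bv\|. \tag{4}$$

This must hold for all data with these constants and constraint set $K$, all $v\in\Xi$, and all runs with $\liminf\delta_n\ge\underline\delta$. We use the convention $M^0=1$. The set has *exponent $\theta$* if it is $\theta$-stable but not $\theta'$-stable for any $\theta'\in(\theta,1]$.

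Our results are the following.

- (a) Every run satisfies $\operatorname{osc}(x_n)\le2\sqrt{\|Gu\|\varepsilon/m}+2\ell\varepsilon/m$. The coefficient of the square root cannot be lowered (Theorem 8).
- (b) For a cone, $\theta$-stability with $\theta>1/2$ is equivalent to a midpoint inequality for $P_K$ (Theorem 9).
- (c) A finite-dimensional cone is $1$-stable if and only if it is polyhedral. A semialgebraic cone that is $\theta$-stable for some $\theta>2/3$ is polyhedral (Theorem 11).
- (d) The exponent is $2/3$ for the positive semidefinite cones of order at least two. It is $\min\{p/(p+1),2/3\}$ for the $p$-norm cones of dimension at least three, where $1<p<\infty$. Every value in $[1/2,1]$ occurs for some finite-dimensional cone (Theorems 13 and 14).
- (e) On an individual system, switching between two weights can be worse than every constant weight by a factor of order $\varepsilon^{-1/2}$ (Theorem 15).

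Common solutions of variational inequalities are also computed in [2], again assuming that one exists. When two upper-level weights have a positive finite limiting ratio, one obtains a single combined inequality; see [3, 4]. The recent complexity estimates in [5, 6] concern one upper-level inequality. Boundedness of switched systems whose modes have different equilibria is studied in control theory [7].

The closest antecedent of the exponent $1/2$ is Zarantonello's inequality [8]:

$$\Big\|P_K\frac{x+y}2-\frac{P_Kx+P_Ky}2\Big\|^2\le\frac14\big\langle P_Kx-P_Ky,(x-P_Kx)-(y-P_Ky)\big\rangle. \tag{5}$$

Hölder exponents of cones also appear in the error bounds of [9, 10]. Those bounds concern a fixed face or affine section, whereas (4) requires uniformity over all pairs of supporting hyperplanes. To our knowledge, results (b)–(e) and the sharp constant in (a) are new.

## 2. Preliminaries

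The letter $c$ denotes a positive constant that may change from line to line. All cones are closed and convex.

**Lemma 2** (see [1, 11, 12]). *The mappings $T$ and $A$ have the following properties.*

(i) *$T$ is Lipschitzian, and $(1-s)I+sT$ is nonexpansive for $0\le s\le1-\zeta$.*

(ii) *If $p_n\in C$, $p_n\rightharpoonup p$, and $p_n-Tp_n\to0$, then $Tp=p$.*

(iii) *If $x\in C$, $\nu>0$, $y=P_C(x-\nu Ax)$, and $t=P_C(x-\nu Ay)$, then*

$$\|t-w\|^2\le\|x-w\|^2-(1-\nu^2L^2)\|x-y\|^2,\qquad\forall w\in\mathrm{VI}(A,C). \tag{6}$$

The next lemma is a variant of Maingé's subsequence argument [13].

**Lemma 3.** *Let $\{s_n\}$ be a bounded real sequence, and let $\lambda_n>0$ with $\sum\lambda_n=\infty$. There are indices $n_k\to\infty$ such that $s_{n_k+1}\to\limsup s_n$ and $s_{n_k+1}-s_{n_k}\ge-\lambda_{n_k}/k$.*

*Proof.* Fix $k$, and call $n$ good if $s_{n+1}-s_n\ge-\lambda_n/k$. There are infinitely many good indices, since otherwise $s_n\to-\infty$. Choose $N$, larger than some good index exceeding $k$, with $s_N>\limsup s_n-1/k$. The last good index $n_k<N$ satisfies $s_{n_k+1}\ge s_N$. ∎

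**Lemma 4** (see [14], [15, Theorem 18.6], and [16, Chapter 7], respectively).

(i) *For a polyhedral cone in $\mathbb R^k$ there is $c$ such that $d(x,\bigcap_i\Phi_i)\le c\max_i d(x,\Phi_i)$ for every $x$ and every nonempty family of nonempty faces $\Phi_i$.*

(ii) *A compact convex subset of $\mathbb R^k$ is the closed convex hull of its exposed points.*

(iii) *A semialgebraic function on $\mathbb R^k$ is $C^2$ on a dense open set with finitely many connected components.*

The space $\mathbb S^k$ of real symmetric $k\times k$ matrices carries the Frobenius norm, and $\mathbb S^k_+$ is its positive semidefinite cone. We use two facts from [17]. Every doubly stochastic matrix is a convex combination of permutation matrices, and the Schatten norms satisfy $\|XY\|_{4/3}\le\|X\|_4\|Y\|_2$. If a cone $\Lambda\subset\mathbb R^k$ is invariant under permutations, then the matrices in $\mathbb S^k$ whose eigenvalue vector lies in $\Lambda$ form a closed convex cone $K_\Lambda$; see [18].

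**Definition 5.** A *configuration* of a closed convex set $K$ is a quadruple $(u,v,f,g)\in K\times K\times\mathcal H\times\mathcal H$ such that $\langle f,w-u\rangle\ge0$ and $\langle g,w-v\rangle\ge0$ for all $w\in K$. We associate with it $\varepsilon=\|u-v\|$, $M=\|f\|+\|g\|$, and

$$\Omega=\min_{w\in K}\big\{\|w-u\|^2+\langle f,w-u\rangle+\langle g,w-v\rangle\big\}. \tag{7}$$

The three terms in (7) are nonnegative, and the minimum is attained at $P_K(u-(f+g)/2)$. For a cone, the defining inequalities say that $f$ and $g$ are nonnegative on $K$ and that $\langle f,u\rangle=\langle g,v\rangle=0$. In that case

$$\Omega=\min_{w\in K}\big\{\|w-u\|^2+\langle f+g,w\rangle\big\}. \tag{8}$$

## 3. Main Results

Put $G_\delta=\delta G+(1-\delta)B$. For $0<\delta<1$, let $u_\delta$ be the unique point of $\mathrm{VI}(G_\delta,K)$. We begin with an estimate that requires neither solvability of Problem I nor any hypothesis on the iterates.

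**Lemma 6.** *Every run is bounded. For each $w\in K$ there is a subsequence such that*

$$\|x_{n_k}-w\|\to\limsup_{n\to\infty}\|x_n-w\|,\qquad x_{n_k}\rightharpoonup\hat x\in K,\qquad \limsup_{k\to\infty}\langle G_{\delta_{n_k}}x_{n_k},x_{n_k}-w\rangle\le0. \tag{9}$$

*Proof.* Write $r_n=\|x_n-w\|$ and $b_n=\langle G_{\delta_n}x_n,x_n-w\rangle$. Constants in this proof may depend on the run and on $w$.

*Step 1* (a recursive inequality). Let $\bar y_n,\bar t_n,\bar z_n,\bar x_{n+1}$ be the points that (3) produces from $x_n$ when $\alpha_n$ is replaced by $0$. All mappings involved are Lipschitzian, so

$$\|x_{n+1}-\bar x_{n+1}\|\le c\alpha_n(1+r_n). \tag{10}$$

By (C3) and Lemma 2 (i), the mapping $U_n=(\gamma_nI+\sigma_nT)/(1-\beta_n)$ is nonexpansive. It fixes $w$, and $\bar z_n=\beta_nx_n+(1-\beta_n)U_n\bar t_n$. Put $d_n=\|x_n-\bar y_n\|+\|x_n-U_n\bar t_n\|$. From (6), (C2), and (C4), there is $c_0>0$ such that

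$$\begin{aligned}
\|\bar z_n-w\|^2&\le\beta_nr_n^2+(1-\beta_n)\|\bar t_n-w\|^2-\beta_n(1-\beta_n)\|x_n-U_n\bar t_n\|^2\\
&\le r_n^2-2c_0d_n^2.
\end{aligned} \tag{11}$$

In particular, $\|\bar z_n-x_n\|\le d_n\le cr_n$. Now $\bar x_{n+1}=P_C(\bar z_n-\lambda_nh_n)$, where $h_n=G_{\delta_n}x_n+\mu(F\bar z_n-Fx_n)$. This vector satisfies

$$\|h_n\|\le c(1+r_n),\qquad |\langle h_n,\bar z_n-w\rangle-b_n|\le cd_n(1+r_n).$$

Expand $\|\bar z_n-\lambda_nh_n-w\|^2$ and apply Young's inequality to the term $c\lambda_nd_n(1+r_n)$. Together with (10) and (11), this gives

$$r_{n+1}^2\le r_n^2-c_0d_n^2-2\lambda_nb_n+c(\lambda_n^2+\alpha_n)(1+r_n^2). \tag{12}$$

*Step 2* (boundedness). Let $m_0=m\inf\delta_n>0$. Strong monotonicity gives $2b_n\ge m_0r_n^2-c$. Hence, for some $c_1\ge1$ and all large $n$,

$$r_{n+1}^2\le\Big(1-\frac{m_0\lambda_n}2\Big)r_n^2+\frac{m_0\lambda_n}2c_1+c\alpha_n(1+r_n^2).$$

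It follows that $\max\{r_{n+1}^2,c_1\}\le(1+c\alpha_n)\max\{r_n^2,c_1\}$. By (C1), $\{r_n\}$ is bounded.

*Step 3* (the subsequence). For a sufficiently large $c_2$, the numbers $s_n=r_n^2+c_2\sum_{j\ge n}\alpha_j$ satisfy

$$s_{n+1}\le s_n-c_0d_n^2-2\lambda_nb_n+c\lambda_n^2.$$

Along the indices $n=n_k$ of Lemma 3 we therefore have $c_0d_n^2+2\lambda_nb_n\le\lambda_n/k+c\lambda_n^2$. Since $\{b_n\}$ is bounded, $d_{n_k}\to0$ and $\limsup b_{n_k}\le0$. Consequently $x_{n_k+1}-x_{n_k}\to0$, and so $r_{n_k}\to\limsup r_n$. Passing to a further subsequence, we may assume that $x_{n_k}\rightharpoonup\hat x\in C$.

*Step 4* ($\hat x\in K$). All limits here are taken along the subsequence. Since $\|\bar t_n-\bar y_n\|\le\|x_n-\bar y_n\|$, we have $\bar t_n-x_n\to0$ and $\bar t_n-U_n\bar t_n\to0$. By (C4), $\bar t_n-T\bar t_n\to0$, so Lemma 2 (ii) gives $T\hat x=\hat x$.

For $y\in C$, the projection inequality for $\bar y_n$ yields $\liminf\langle Ax_n,y-x_n\rangle\ge0$. Monotonicity then gives $\langle Ay,y-\hat x\rangle\ge0$. Replacing $y$ by $\hat x+s(y-\hat x)$, dividing by $s$, and letting $s\downarrow0$, we obtain $\hat x\in\mathrm{VI}(A,C)$. ∎

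**Proposition 7.** *Let $\{x_n\}$ be a run.*

(i) *If $\delta_n=\delta$ for all large $n$, then $x_n\to u_\delta$.*

(ii) *Let $v\in\Xi$, $w\in K$, and $R=\limsup\|x_n-w\|$. For some cluster point $\delta$ of the weights,*

$$\delta mR^2\le\delta\big(\ell\|w-u\|R+\langle Gu,w-u\rangle\big)+(1-\delta)\big(\ell\|w-v\|R+\langle Bv,w-v\rangle\big). \tag{13}$$

(iii) *Let $v\in\Xi$, and let $\varepsilon$ and $\Omega$ belong to the configuration $(u,v,Gu,Bv)$. If $\liminf\delta_n\ge\underline\delta>0$, then*

$$\limsup_{n\to\infty}\|x_n-u\|\le c(\varepsilon+\sqrt\Omega), \tag{14}$$

*where $c$ depends only on $\ell$, $m$, and $\underline\delta$.*

*Proof.* For (i), apply Lemma 6 with $w=u_\delta$ and put $R=\limsup\|x_n-u_\delta\|$. Then

$$0\ge\delta mR^2+\langle G_\delta u_\delta,\hat x-u_\delta\rangle\ge\delta mR^2.$$

For (ii), let $x\in C$ and $r=\|x-w\|$. Monotonicity and Lipschitz continuity give

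$$\begin{aligned}
\langle Gx,x-w\rangle&\ge mr^2-\ell\|w-u\|r+\langle Gu,x-u\rangle-\langle Gu,w-u\rangle,\\
\langle Bx,x-w\rangle&\ge-\ell\|w-v\|r+\langle Bv,x-v\rangle-\langle Bv,w-v\rangle.
\end{aligned}$$

Insert the subsequence (9), refined so that its weights converge. Since $\langle Gu,\hat x-u\rangle\ge0$ and $\langle Bv,\hat x-v\rangle\ge0$, we obtain (13).

For (iii), take the minimizer $w$ in (7). Then $\|w-u\|\le\sqrt\Omega$, and (13) implies $\underline\delta mR^2\le\ell(\sqrt\Omega+\varepsilon)R+\Omega$. Solving this inequality and adding $\|w-u\|$ proves (14). ∎

All our lower bounds use the following *model runs*. Given $K$, take $C=\mathcal H$, $A=0$, $T=P_K$, $F=I$, and $\kappa=\eta=\mu=\gamma=L=1$. Choose $\alpha_n=\gamma_n=0$, $\nu_n=\beta_n=\sigma_n=1/2$, and $\lambda_n=1/(n+2)$. Then $G=I-V$, $B=I-S$, $m=1-\rho$, and

$$x_{n+1}=\lambda_n\big(\delta_nVx_n+(1-\delta_n)Sx_n\big)+(1-\lambda_n)\frac{x_n+P_Kx_n}2. \tag{15}$$

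Boundedness gives $d(x_{n+1},K)\le\frac12d(x_n,K)+c\lambda_n$. As $\lambda_n/\lambda_{n+1}\le3/2$, it follows that

$$d(x_n,K)=O(\lambda_n),\qquad \|x_{n+1}-x_n\|=O(\lambda_n). \tag{16}$$

Thus model runs satisfy both hypotheses that [1, Theorem 17] places on the iterates.

**Theorem 8.**

(a) *For every run and every $v\in\Xi$, with $\varepsilon=\|u-v\|$,*

$$\frac12\operatorname{osc}(x_n)\le\limsup_{n\to\infty}\|x_n-v\|\le\sqrt{\frac{\|Gu\|\,\varepsilon}m}+\frac{\ell\varepsilon}m. \tag{17}$$

*In particular, every nonempty closed convex set is $1/2$-stable, and every run converges strongly to $u$ if Problem I is solvable.*

(b) *For all $\rho\in[0,1)$, $M_0>0$, and $\varepsilon>0$, there is a model run in $\mathbb R^2$ with $\|Gu\|=M_0$, $d(u,\Xi)=\varepsilon$, and*

$$\operatorname{osc}(x_n)>2\sqrt{M_0\varepsilon/m}. \tag{18}$$

*Its weights take two values, which depend on $\rho$, $M_0$, and $\varepsilon$.*

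*Proof.* Taking $w=v$ in (13) gives $mR^2\le\ell\varepsilon R+\|Gu\|\varepsilon$, which proves (a). We prove (b) in three steps.

*Step 1* (the system). Identify $\mathbb R^2$ with $\mathbb C$. For small $\varphi>0$, put

$$K=\{\operatorname{Im}z\ge0\},\qquad v=i\varepsilon,\qquad Vz=\rho z-iM_0,\qquad Sz=v+e^{i\varphi}(z-v).$$

Then $u=0$ and $\|Gu\|=M_0$. The mapping $B$ is strongly monotone and vanishes at $v$, so $\Xi=\{v\}$. With $M_1=M_0+m\varepsilon$, we have

$$G_\delta z=\chi_\delta(z-q_\delta),\qquad \chi_\delta=\delta m+(1-\delta)(1-e^{i\varphi}),\qquad q_\delta=v-\frac{i\delta M_1}{\chi_\delta}.$$

*Step 2* (a long arc inside $K$). For $0<k<\sqrt{\varepsilon/(mM_0)}$, let $\xi=kM_1/(1+ikm)$. Then $\operatorname{Re}\xi>0$ and $-\varepsilon<\operatorname{Im}\xi<0$. Hence the semicircle $\{v+e^{is}\xi:0\le s\le\pi\}$ lies in the interior of $K$. As $k$ tends to its upper bound, $|\xi|^2\to M_0\varepsilon/m+\varepsilon^2$. Fix $k$ with $|\xi|^2>M_0\varepsilon/m$.

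Take the weights $a=k\varphi$ and $b=\varphi^2$. As $\varphi\to0$, we have $q_a\to v+\xi$, $q_b\to v$, and $\chi_b/\varphi\to-i$. After rescaling its parameter, the arc

$$s\mapsto q_b+e^{-s\chi_b}(q_a-q_b),\qquad 0\le s\le\pi/\varphi, \tag{19}$$

therefore converges uniformly to the semicircle. Fix $\varphi$ so small that $a,b\in(0,1)$, the arc lies in the interior of $K$, and its endpoints are more than $2\sqrt{M_0\varepsilon/m}$ apart. In particular, $u_a=q_a$.

*Step 3* (the weights). In the $j$th cycle, use the weight $a$ until $|x_n-q_a|<1/j$. This happens after finitely many steps by Proposition 7 (i). Then use the weight $b$ until the sum of the $\lambda_n$ in this second phase first exceeds $\pi/\varphi$.

While $x_n\in K$, the second phase reads $x_{n+1}-q_b=(1-\lambda_n\chi_b)(x_n-q_b)$. This is Euler's scheme for (19), with initial error and mesh tending to zero as $j\to\infty$. For large $j$ the Euler polygon stays in $K$, and it converges to the arc. Both endpoints of the arc are thus cluster points of the run. ∎

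The example uses weights that become small with $\varepsilon$. Once the weights have a fixed lower bound, the geometry of $K$ can improve the exponent. For cones, the next theorem says exactly when it does.

**Theorem 9.** *Let $K$ be a cone in $\mathcal H$, and let $1/2<\theta\le1$. The following statements are equivalent.*

(a) *$K$ is $\theta$-stable.*

(b) *Definition 1 holds with $\operatorname{osc}(x_n)$ on the left side of (4).*

(c) *There is $c$ such that, for all $x,y\in\mathcal H$,*

$$\Big\|P_K\frac{x+y}2-P_Kx\Big\|\le c\big(\varepsilon+M^{1-\theta}\varepsilon^\theta\big), \tag{20}$$

*where $\varepsilon=\|P_Kx-P_Ky\|$ and $M=d(x,K)+d(y,K)$.*

(d) *There is $c$ such that every configuration of $K$ satisfies*

$$\Omega\le c\big(\varepsilon^2+M^{2-2\theta}\varepsilon^{2\theta}\big). \tag{21}$$

*The implications* (d) ⇒ (a) ⇒ (b) ⇒ (c) *hold for every nonempty closed convex set.*

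*Proof.* Proposition 7 (iii) gives (d) ⇒ (a), and the triangle inequality gives (a) ⇒ (b).

*Step 1* ((b) ⇒ (c)). Consider model runs with the constant mappings $V\equiv x$ and $S\equiv y$. Then

$$u=P_Kx,\qquad \Xi=\{P_Ky\},\qquad u_\delta=P_K(\delta x+(1-\delta)y).$$

Fix $\delta\in(1/2,1)$ and use the weights $1/2$ and $\delta$ in alternating blocks. By Proposition 7 (i), the blocks can be chosen so long that both $u_{1/2}$ and $u_\delta$ are cluster points. Statement (b), with $\underline\delta=1/2$, bounds $\|u_{1/2}-u_\delta\|$ by the right side of (20). Now let $\delta\uparrow1$.

*Step 2* ((c) ⇒ (d)). Fix a configuration $(u,v,f,g)$. For $s>0$, put

$$w_s=P_K\Big(u-\frac s2(f+g)\Big),\qquad \phi(s)=\langle f+g,w_s\rangle\ge0.$$

The points $x=u-sf$ and $y=v-sg$ project onto $u$ and $v$. Their midpoint is at distance $\varepsilon/2$ from $u-s(f+g)/2$. Thus (20) implies

$$\|w_s-u\|^2\le c\big(\varepsilon^2+(sM)^{2-2\theta}\varepsilon^{2\theta}\big). \tag{22}$$

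The point $w_s$ minimizes $\|w-u\|^2+s\langle f+g,w\rangle$ over $K$. Comparing it with $0$ and with $w_{2s}$, we find

$$\phi(s)\le\frac{\|u\|^2}s,\qquad \phi(s)-\phi(2s)\le\frac{\|w_{2s}-u\|^2}s.$$

The first inequality shows that $\phi(s)\to0$ as $s\to\infty$. Summing the second over $s=2^j$ therefore gives

$$\Omega=\|w_1-u\|^2+\phi(1)\le\|w_1-u\|^2+\sum_{j\ge0}2^{-j}\|w_{2^{j+1}}-u\|^2.$$

Insert (22). The resulting series converges because $2-2\theta<1$, and (21) follows. ∎

To apply this criterion, consider a cone over a nonempty compact convex set $D\subset\mathbb R^k$:

$$K(D)=\{s(1,z):s\ge0,\ z\in D\}\subset\mathbb R^{1+k}.$$

For $f\in\mathbb R^{1+k}$, write $f(z)=\langle f,(1,z)\rangle$. We call $(a,b,f,g)$ *support data* if $a,b\in D$, the functions $f$ and $g$ are nonnegative on $D$, and $f(a)=g(b)=0$. For such data put $M=\|f\|+\|g\|$ and $\Delta=\min_D(f+g)$.

**Lemma 10.**

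(i) *If $K(D)$ is $\theta$-stable with $\theta>1/2$, there is $c$ such that all support data with $\Delta>0$ satisfy*

$$(\Delta/M)^{1-\theta}\le c\|a-b\|^\theta. \tag{23}$$

(ii) *If the support function $h_D$ is $C^2$ near a point where its Hessian is nonzero, then $K(D)$ is not $\theta$-stable for any $\theta>2/3$.*

(iii) *Let $q>1$. Suppose there is $c$ such that, for all support data, some $z\in D$ satisfies*

$$\|z-a\|\le c\|a-b\|,\qquad f(z)+g(z)\le cM\|a-b\|^q. \tag{24}$$

*Then $K(D)$ is $q/(q+1)$-stable.*

*Proof.* For (i), take $u=\Delta(1,a)$ and $v=\Delta(1,b)$. Then $\varepsilon=\Delta\|a-b\|$, and (8) gives

$$\Omega\ge\min_{r\ge0}\{(r-\Delta)^2+r\Delta\}=\tfrac34\Delta^2.$$

By (21),

$$1\le c\big(\|a-b\|+(M/\Delta)^{1-\theta}\|a-b\|^\theta\big).$$

Both $\|a-b\|$ and $\Delta/M$ are bounded in terms of $D$. So the first summand is at most a constant times the second, which proves (23).

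For (ii), choose $y$ and $\xi$ with $\langle\nabla^2h_D(y)\xi,\xi\rangle>0$. For small $t>0$, put $y_\pm=y\pm t\xi$ and

$$a=\nabla h_D(y_+),\quad b=\nabla h_D(y_-),\quad f(z)=h_D(y_+)-\langle y_+,z\rangle,\quad g(z)=h_D(y_-)-\langle y_-,z\rangle.$$

These are support data with $M=O(1)$ and $\|a-b\|=O(t)$. Moreover, $\Delta=h_D(y_+)+h_D(y_-)-2h_D(y)$ has exact order $t^2$. Letting $t\to0$ in (23) gives $2(1-\theta)\ge\theta$.

For (iii), consider a configuration $(u,v,f,g)$. If $u=0$ or $v=0$, the choice $w=0$ in (8) gives $\Omega\le\varepsilon^2$. Otherwise write $u=s(1,a)$ and $v=s'(1,b)$ with $s,s'>0$. Then $(a,b,f,g)$ are support data. The identity $s(a-b)=(sa-s'b)+(s'-s)b$ shows that $s\|a-b\|\le c\varepsilon$. The choices $w=0$ and $w=s(1,z)$ give, respectively,

$$\Omega\le cs^2,\qquad \Omega\le c(\varepsilon^2+M\varepsilon^qs^{1-q}).$$

Use the first bound if $s^{q+1}\le M\varepsilon^q$ and the second otherwise. In either case $\Omega\le c(\varepsilon^2+(M\varepsilon^q)^{2/(q+1)})$, which is (21) for $\theta=q/(q+1)$. ∎

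**Theorem 11.** *Let $K$ be a cone in a finite-dimensional Euclidean space.*

(a) *$K$ is $1$-stable if and only if it is polyhedral.*

(b) *If $K$ is semialgebraic and not polyhedral, then it is not $\theta$-stable for any $\theta>2/3$.*

*Proof.* *Step 1* (polyhedral cones are $1$-stable). For a configuration of a polyhedral cone, the faces $K\cap f^\perp$ and $K\cap g^\perp$ contain $u$ and $v$, respectively. Lemma 4 (i) gives a point $w$ in both faces with $\|w-u\|\le c\varepsilon$. Hence $\Omega\le c\varepsilon^2$, and Theorem 9 applies.

*Step 2* (reduction to a compact base). From now on, suppose that $K$ is not polyhedral. Let $E=K\cap(-K)$ and $K_0=K\cap E^\perp$, so that $K=E\oplus K_0$. A configuration of $K_0$ in $E^\perp$ is a configuration of $K$ with the same $\Omega$. By Theorem 9, it suffices to treat $K_0$.

The cone $K_0$ is pointed. Choosing the first coordinate direction in the interior of its dual cone, we may write $K_0=K(D)$ in orthonormal coordinates. The compact set $D$ is not a polytope, and it is semialgebraic if $K$ is.

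*Step 3* ($K$ is not $1$-stable). By Lemma 4 (ii), $D$ has infinitely many exposed points. It therefore has distinct exposed points $a,b$ that are arbitrarily close. Affine functions exposing them form support data with $\Delta>0$. For $\theta=1$, however, (23) would read $1\le c\|a-b\|$. This completes (a).

*Step 4* (the semialgebraic case). The function $h_D$ is semialgebraic. Suppose that its Hessian vanishes throughout the dense open set of Lemma 4 (iii). Then its gradient takes finitely many values $a_1,\dots,a_N\in D$ there. Since $h_D(y)=\langle\nabla h_D(y),y\rangle$, we get $h_D(y)=\max_i\langle a_i,y\rangle$ on a dense set, and hence everywhere. This would make $D$ a polytope. Thus Lemma 10 (ii) applies and proves (b). ∎

These obstructions extend to sets that are not cones.

**Corollary 12.** *If a closed convex set $K$ is $\theta$-stable, then so is each of its tangent cones. In finite dimensions, a set with a nonpolyhedral tangent cone is therefore not $1$-stable. If the set is also semialgebraic, it is not $\theta$-stable for any $\theta>2/3$.*

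*Proof.* We may assume that $\theta>1/2$. By Theorem 9, $K$ satisfies (20). For $p\in K$, the increasing sets $K_j=j(K-p)$ satisfy (20) with the same constant. Their union is dense in the tangent cone $K_\infty$ at $p$, so

$$\|P_{K_j}x-P_{K_\infty}x\|^2\le d(x,K_j)^2-d(x,K_\infty)^2\to0.$$

Hence $K_\infty$ satisfies (20) and is $\theta$-stable. Tangent cones of semialgebraic sets are semialgebraic, so Theorem 11 gives the remaining claims. ∎

We next show that the barrier $2/3$ is attained by matrix cones. Part (a) of the proof uses the doubly stochastic matrix from the argument of Hoffman and Wielandt [19]. Part (b) uses the parallel sum of Anderson and Duffin [20].

**Theorem 13.**

(a) *If $\Lambda\subset\mathbb R^k$ is a permutation-invariant polyhedral cone, then $K_\Lambda$ is either polyhedral or has exponent $2/3$.*

(b) *Every configuration of $\mathbb S^k_+$ satisfies*

$$\Omega\le2M^{2/3}\varepsilon^{4/3}. \tag{25}$$

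*For $k\ge2$, this cone has exponent $2/3$, and the constant in (4) can be chosen independently of $k$.*

*Proof.* These cones are semialgebraic, and $\mathbb S^k_+$ is not polyhedral for $k\ge2$. By Proposition 7 (iii) and Theorem 11, it remains to bound $\Omega$. Write a configuration as $(X,Y,X',Y')$.

*Step 1* (diagonalization for (a)). For every skew-symmetric $J$, the function $t\mapsto\langle X',e^{tJ}Xe^{-tJ}\rangle$ has a minimum at $0$. Differentiating shows that $X$ and $X'$ commute. The same holds for $Y$ and $Y'$. After an orthogonal change of basis,

$$X=\operatorname{diag}(x),\quad X'=\operatorname{diag}(f),\quad Y=Q\operatorname{diag}(y)Q^{\mathsf T},\quad Y'=Q\operatorname{diag}(g)Q^{\mathsf T},$$

where $Q$ is orthogonal and $(x,y,f,g)$ is a configuration of $\Lambda$.

Write the doubly stochastic matrix $(Q_{ij}^2)$ as a convex combination $\sum_\pi p_\pi\pi$ of permutation matrices. The diagonals of $Y$ and $Y'$ are $\sum p_\pi\pi y$ and $\sum p_\pi\pi g$. Consequently,

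$$\varepsilon^2=\sum_\pi p_\pi\|x-\pi y\|^2,\qquad \langle Y',\operatorname{diag}(w)\rangle=\sum_\pi p_\pi\langle\pi g,w\rangle. \tag{26}$$

*Step 2* (proof of (a)). Fix $r>0$. The face $\Lambda\cap f^\perp$ contains $x$, and the face $\Lambda\cap(\pi g)^\perp$ contains $\pi y$. By Lemma 4 (i), there is $w\in\Lambda$ such that $\|w-x\|\le cr$, $\langle f,w\rangle=0$, and $\langle\pi g,w\rangle=0$ whenever $\|x-\pi y\|\le r$. For every other $\pi$,

$$\langle\pi g,w\rangle=\langle\pi g,w-\pi y\rangle\le M(cr+\|x-\pi y\|)\le\frac{cM}r\|x-\pi y\|^2.$$

Testing (8) with $\operatorname{diag}(w)$ and using (26), we obtain $\Omega\le c(r^2+M\varepsilon^2/r)$. Taking the infimum over $r$ gives $\Omega\le cM^{2/3}\varepsilon^{4/3}$.

*Step 3* (proof of (b)). Here all four matrices are positive semidefinite, and $X'X=Y'Y=0$. With $E=X-Y$, it follows that $XY'X=EY'E$. For a positive definite matrix $Z$, put

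$$W=X(X+Z)^{-1}X\succeq0.$$

Since $0\preceq(X+Z)^{-1}\preceq Z^{-1}$, we have

$$\langle X',W\rangle=0,\qquad \langle Y',W\rangle=\operatorname{tr}\big((X+Z)^{-1}EY'E\big)\le\operatorname{tr}(Z^{-1}EY'E).$$

Moreover, $X-W=Z-Z(X+Z)^{-1}Z$. Hence $0\preceq X-W\preceq Z$, and so $\|X-W\|^2\le\operatorname{tr}Z^2$.

Take $Z=(EY'E+tI)^{1/3}$, test (8) with $W$, and let $t\downarrow0$. The Schatten–Hölder inequality gives

$$\Omega\le2\operatorname{tr}\big[(EY'E)^{2/3}\big]=2\big\|(Y')^{1/2}E\big\|_{4/3}^{4/3}\le2\|Y'\|_2^{2/3}\|E\|_2^{4/3}.$$

This proves (25). ∎

The following examples realize every exponent in $[1/2,1)$. Part (b) shows that semialgebraicity cannot be omitted from Theorem 11 (b). Part (c) concerns the homogeneous cone of Vinberg [21], which is defined by just two $2\times2$ matrix inequalities.

**Theorem 14.**

(a) *For $k\ge2$ and $1<p<\infty$, the cone $\{(s,z)\in\mathbb R\times\mathbb R^k:\|z\|_p\le s\}$ has exponent $\min\{p/(p+1),2/3\}$.*

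(b) *For $q>1$, let $D_q$ be the closed convex hull of the points $(\pm2^{-j},2^{-jq})$, $j=0,1,2,\dots$. The cone $K(D_q)\subset\mathbb R^3$ has exponent $q/(q+1)$.*

(c) *The cone $\{w\in\mathbb R^5:w_1,w_2,w_3\ge0,\ w_4^2\le w_1w_2,\ w_5^2\le w_1w_3\}$ has exponent $1/2$.*

*Proof.* When checking (24), we can take $z=b$ if $f=0$ and $z=a$ if $g=0$. We may therefore assume that $f,g\ne0$, so that $a$ and $b$ lie on the boundary of the base.

*Step 1* (proof of (a)). The base $D$ is the unit ball of $\|\cdot\|_p$. Put $q=\min\{p,2\}$ and $(Ja)_i=|a_i|^{p-1}\operatorname{sgn}a_i$. The mapping $J$ is Hölder continuous of order $q-1$ on $D$, and $f(z)=f(0)(1-\langle Ja,z\rangle)$. Since $\langle Jb,a-b\rangle\le0$,

$$f(b)=f(0)\langle Ja,a-b\rangle\le M\langle Ja-Jb,a-b\rangle\le cM\|a-b\|^q.$$

Thus (24) holds with $z=b$.

The support function of $D$ is smooth and not affine on the open positive orthant, so Lemma 10 (ii) excludes $\theta>2/3$. Next take $a,b=((1-t^p)^{1/p},\pm t,0,\dots,0)$, with $f(z)=1-\langle Ja,z\rangle$ and $g(z)=1-\langle Jb,z\rangle$. Then $M=O(1)$, $\|a-b\|=2t$, and

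$$\Delta=2-2(1-t^p)^{1-1/p}\ge2(1-1/p)t^p.$$

As $t\to0$, inequality (23) excludes $\theta>p/(p+1)$.

*Step 2* (stability in (b)). Near the origin, the boundary of $D_q$ is the graph of a convex function whose subgradients at $s$ are $O(|s|^{q-1})$. Consequently, all support data satisfy

$$f(0)\le cM\|a\|^q,\qquad g(0)\le cM\|b\|^q. \tag{27}$$

For points away from the origin, these bounds follow from $f(0),g(0)\le M$.

There is $\vartheta>0$ such that any boundary points $a,b$ with $\|a-b\|<\vartheta\|a\|$ are joined by a closed boundary arc that avoids the origin and contains at most one vertex. Near the origin this follows from the dyadic spacing of the vertices. Elsewhere there are only finitely many edges.

If $\|a-b\|\ge\vartheta\|a\|$, then $\|a\|+\|b\|\le c\|a-b\|$, and (27) gives (24) with $z=0$. Otherwise consider the arc just described. If it contains no vertex, then $f(a)=g(a)=0$, and we take $z=a$. If it contains a vertex $z$, then $f(z)=g(z)=0$. In that case $\|z-a\|\le c\|a-b\|$, because the interior angles of $D_q$ are bounded away from zero. So Lemma 10 (iii) applies.

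*Step 3* (optimality in (b)). For $t=2^{-j}$, take $a,b=(\pm t,t^q)$ and

$$f(z)=z_2-qt^{q-1}z_1+(q-1)t^q,\qquad g(z)=z_2+qt^{q-1}z_1+(q-1)t^q.$$

These are support data with $M=O(1)$, $\|a-b\|=2t$, and $\Delta=2(q-1)t^q$. Hence (23) excludes $\theta>q/(q+1)$.

*Step 4* (proof of (c)). For small $t>0$, take $u,v=(t^2,t^2,1,\pm t^2,t)$, and define $f,g$ by

$$\begin{aligned}
\langle f,w\rangle&=(w_1+w_2-2w_4)+(w_1+t^2w_3-2tw_5),\\
\langle g,w\rangle&=(w_1+w_2+2w_4)+(w_1+t^2w_3-2tw_5).
\end{aligned}$$

Each bracket is nonnegative on the cone, and $\langle f,u\rangle=\langle g,v\rangle=0$. We thus have a configuration with $\varepsilon=2t^2$ and $M=O(1)$. On the cone, $4w_1+t^2w_3\ge4tw_5$, so $\langle f+g,w\rangle\ge t^2w_3$. Therefore

$$\Omega\ge\min_{r\ge0}\{(r-1)^2+t^2r\}=t^2-t^4/4.$$

This contradicts (21) for every $\theta>1/2$. Stability for $\theta=1/2$ is given by Theorem 8. ∎

By Theorem 9 and its proof, the constant weight $1/2$ already determines the worst-case exponent on a cone. One might expect more: that the limits $u_\delta$ of an individual system control all of its runs up to a constant factor. Our last example shows that they do not. Its mechanism resembles ratcheting under cyclic loads in plasticity. Each cycle slides along a slightly tilted wall that none of the points $u_\delta$ touches.

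**Theorem 15.** *For every $0<\varepsilon\le10^{-3}$ there is a polyhedron $K\subset\mathbb R^3$, depending on $\varepsilon$ and defined by four inequalities, such that the model system with $V\equiv e_1$ and $S\equiv-e_1$, where $e_1=(1,0,0)$, has the following properties.*

(a) *$\Xi=\{v\}$, where $\|u-v\|=\varepsilon$ and $\|Gu\|+\|Bv\|\le2$.*

(b) *Every run with a constant weight converges to a point within $\varepsilon$ of $u$.*

(c) *Some model run with weights in $\{1/4,3/4\}$ satisfies $\limsup\|x_n-u\|\ge\sqrt\varepsilon/600$.*

*Proof.* Put $t=\varepsilon/\sqrt{52}$ and

$$K=\{p\in\mathbb R^3:-2t\le p_1\le p_2\le4t,\quad p_2-p_1\le3t+\sqrt t\,p_3\}. \tag{28}$$

*Step 1* (constant weights). Omit the last constraint in (28). The projection of $ae_1$ onto the resulting prism is $(\max\{a,-2t\},0,0)$ for $a\le0$, and $\min\{a/2,4t\}(1,1,0)$ for $a\ge0$. These points satisfy the omitted constraint, so they are also the projections onto $K$.

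Thus $u=(4t,4t,0)$ and $v=(-2t,0,0)$, and every $u_\delta=P_K((2\delta-1)e_1)$ is within $\varepsilon$ of $u$. Since $0\in K$, both $\|Gu\|$ and $\|Bv\|$ are at most $1$. This proves (a), and Proposition 7 (i) gives (b).

*Step 2* (a curve of cluster points). Let $\psi$ have period $200t$ and equal $1/2$ on the first half of each period and $-1/2$ on the second. Put $s_n=\sum_{j<n}\lambda_j$ and $\delta_n=(1+\psi(s_n))/2$. By (15),

$$\frac{x_{n+1}-x_n}{\lambda_n}=\psi(s_n)e_1-\frac{x_n+P_Kx_n}2-\xi^{(n)},\qquad \xi^{(n)}=\frac{x_n-P_Kx_n}{2\lambda_n}.$$

The vectors $\xi^{(n)}$ are bounded by (16), and $\langle\xi^{(n)},y-P_Kx_n\rangle\le0$ for all $y\in K$.

Interpolate $x_n$ linearly at the times $s_n$, regard $\xi^{(n)}$ as a step function, and translate time by multiples of $200t$ tending to infinity. Along a subsequence, the curves converge locally uniformly and the step functions converge weak-star in $L^\infty$. We obtain a Lipschitz curve $p:[0,\infty)\to K$, consisting of cluster points of the run, such that almost everywhere

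$$\dot p=\psi e_1-p-\xi,\qquad \langle\xi,y-p\rangle\le0\quad\forall y\in K. \tag{29}$$

The inequality is obtained first for a countable dense set of $y$ and then by continuity. Since the curve stays in $K$, it also gives $\langle\xi,\dot p\rangle=0$ almost everywhere.

It suffices to prove that $\sup|p_3|\ge\sqrt t/200$. We may therefore assume that $|p_3|\le\sqrt t$ throughout. Then $\|p\|\le1/16$.

*Step 3* (the curve crosses $K$ in each half-period). Suppose that $\psi=1/2$ and $p_1<4t$. The direction $(1,0,0)$ is feasible at $p$ if $p_1<p_2$, and $(1,1,0)$ is feasible if $p_1=p_2$. If instead $\psi=-1/2$ and $p_1>-2t$, the direction $(-1,-1,0)$ is feasible. In each case, (29) gives

$$\|\dot p\|\ge\frac1{2\sqrt2}-\frac1{16}>\frac14,\qquad \psi\dot p_1=\|\dot p\|^2+\langle p,\dot p\rangle\ge\frac3{64}.$$

So $p_1$ moves toward the corresponding end of $[-2t,4t]$ with speed at least $3/32$, and reaches it within time $64t$. Each period therefore contains a time at which $p_1=p_2=4t$, followed by a time $s''$ at which $p_1=-2t$. By (28), $p_2(s'')\le2t$.

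*Step 4* (the drift). Let $s'$ be the last time before $s''$ at which $p_2=4t$. On $(s',s'')$ the constraint $p_2\le4t$ is inactive. There $\xi$ is a nonnegative combination of $(-1,0,0)$, $(1,-1,0)$, and $(-1,1,-\sqrt t)$, so $\xi_2\le-\xi_3/\sqrt t$. Consequently,

$$2t\le\int_{s'}^{s''}(p_2+\xi_2)\,ds\le800t^2+\frac1{\sqrt t}\int_{s'}^{s''}(-\xi_3)\,ds.$$

We have $800t\le1$, and $\xi_3\le0$ almost everywhere. Hence the integral of $-\xi_3$ over each period is at least $t^{3/2}$.

Average the equation $\dot p_3=-p_3-\xi_3$ over $N$ periods and let $N\to\infty$. Since $p_3$ is bounded,

$$\sup p_3\ge\frac{t^{3/2}}{200t}=\frac{\sqrt t}{200}\ge\frac{\sqrt\varepsilon}{600}.$$

The third coordinate of $u$ is zero, and all values of $p$ are cluster points of the run. This proves (c). ∎

## References

[1] Z.-R. Kong, L.-C. Ceng, Q. H. Ansari, and C.-T. Pang, "Multistep hybrid extragradient method for triple hierarchical variational inequalities," *Abstract and Applied Analysis*, vol. 2013, 2013.

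[2] Y. Censor, A. Gibali, S. Reich, and S. Sabach, "Common solutions to variational inequalities," *Set-Valued and Variational Analysis*, vol. 20, pp. 229–247, 2012.

[3] A. Moudafi and P. E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[4] A. Shafiei, V. Kungurtsev, and J. Marecek, "Trilevel and multilevel optimization using monotone operator theory," arXiv:2105.09407.

[5] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, "Extragradient methods with complexity guarantees for hierarchical variational inequalities," arXiv:2512.20791.

[6] D. Cortild, M. Marschner, and M. Staudigl, "Regularization methods for solving hierarchical variational inequalities with complexity guarantees," arXiv:2512.20772.

[7] S. Veer and I. Poulakakis, "Switched systems with multiple equilibria under disturbances: boundedness and practical stability," *IEEE Transactions on Automatic Control*, vol. 65, pp. 2371–2386, 2020.

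[8] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in *Contributions to Nonlinear Functional Analysis*, pp. 237–424, Academic Press, 1971.

[9] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, vol. 10, pp. 1228–1248, 2000.

[10] S. B. Lindstrom, B. F. Lourenço, and T. K. Pong, "Optimal error bounds in the absence of constraint qualifications with applications to the p-cones and beyond," arXiv:2109.11729.

[11] G. Marino and H. K. Xu, "Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 329, pp. 336–346, 2007.

[12] G. M. Korpelevich, "An extragradient method for finding saddle points and for other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[13] P. E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

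[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[17] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[18] A. S. Lewis, "Convex analysis on the Hermitian matrices," *SIAM Journal on Optimization*, vol. 6, pp. 164–177, 1996.

[19] A. J. Hoffman and H. W. Wielandt, "The variation of the spectrum of a normal matrix," *Duke Mathematical Journal*, vol. 20, pp. 37–39, 1953.

[20] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *Journal of Mathematical Analysis and Applications*, vol. 26, pp. 576–594, 1969.

[21] E. B. Vinberg, "The theory of convex homogeneous cones," *Transactions of the Moscow Mathematical Society*, vol. 12, pp. 340–403, 1963.
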